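# A SHORT PROOF FOR THE MAXIMAL ANGLE BETWEEN THE 5×5 POSITIVE SEMIDEFINITE AND NONNEGATIVE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang proved that the largest angle between a 5×5 positive semidefinite matrix and a 5×5 symmetric nonnegative matrix is $\arccos\left(-\frac{1+1/\sqrt5}{2}\right)$. We give a short, self-contained proof. Its only spectral input is that a nonnegative matrix with zero diagonal has trace zero and a cube of nonnegative trace. The signomial program and the Lagrange multiplier analysis of the original proof are replaced by the factorization of one cubic polynomial.

**Key words.** Maximal angle, Positive semidefinite matrices, Nonnegative matrices, Trace inequalities.

**AMS subject classifications.** 15B48, 15A42.

## 1. Introduction

Hiriart-Urruty and Seeger [3] asked how large the angle between two copositive matrices of order $n$ can be, and conjectured that the answer is $\frac{3\pi}{4}$ for all $n\ge2$. Goldberg and Shaked-Monderer [2] refuted this by studying $\gamma_n$, the largest angle between a positive semidefinite matrix and a symmetric nonnegative matrix of order $n$. They showed that $\gamma_n=\frac{3\pi}{4}$ for $2\le n\le4$ and that $\gamma_n\to\pi$. They also obtained a lower bound for $\gamma_5$ from the 5-cycle. Zhang [5] proved that this bound is exact:

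$$\gamma_5=\arccos\left(-\frac{1+1/\sqrt5}{2}\right)\approx0.7575\pi .$$

Numerical work on larger orders can be found in [1].

Zhang's proof, the only earlier one we know of, starts from Spector's characterization [4] of the spectra of 5×5 symmetric nonnegative matrices of trace zero. In the main case it solves a constrained problem in one variable and substitutes the optimum into a signomial geometric program. It then solves that program by a lengthy elimination in the Lagrange equations.

In this note, we show that neither optimization problem is needed. We also do without Spector's theorem and the Perron–Frobenius theorem. The reduction to eigenvalues and the extremal example come from [2]. Sorting the spectra by sign and using the sum of cubes come from [5], where a form of identity (2.2) below also appears. The new step is the estimate (3.2)–(3.4), which settles the main case in a few lines.

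Section 2 contains the notation, the reduction to eigenvalues, and the identity. Section 3 proves the theorem and describes the case of equality. Section 4 contains some closing comments.

## 2. Preliminaries

All matrices are real and symmetric. We put $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and $\|X\|=\sqrt{\langle X,X\rangle}$. Let $\mathcal P_n$ and $\mathcal N_n$ be the cones of positive semidefinite and of entrywise nonnegative matrices of order $n$. Then

$$\gamma_n=\max_{0\ne P\in\mathcal P_n,\ 0\ne N\in\mathcal N_n}\arccos\frac{\langle P,N\rangle}{\|P\|\,\|N\|}.$$

For a list of real numbers $\lambda_1,\dots,\lambda_n$, we write

$$S=\sum_{\lambda_i<0}\lambda_i^2,\qquad T=\sum_{i=1}^n\lambda_i^2 .$$

The following reduction is essentially that of [2, Section 2].

**PROPOSITION 2.1.** *Let $P\in\mathcal P_n$ and $N\in\mathcal N_n$. Let $N_0$ be obtained from $N$ by setting the diagonal to zero, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $N_0$. Then*

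$$\sum\lambda_i=0,\qquad \sum\lambda_i^3\ge0,\qquad T\le\|N\|^2,\qquad \langle P,N\rangle\ge-\|P\|\sqrt S .$$

*Proof.* The first three claims say that $\operatorname{Tr}N_0=0$, $\operatorname{Tr}N_0^3\ge0$ and $\|N_0\|\le\|N\|$, all of which are clear from the entries. Take corresponding orthonormal eigenvectors $u_i$ of $N_0$ and put $M=\sum_{\lambda_i<0}|\lambda_i|u_iu_i^{\mathsf T}$. Both $N-N_0$ and $N_0+M$ are positive semidefinite, so they have nonnegative inner product with $P$. By the Cauchy–Schwarz inequality,

$$\langle P,N\rangle\ge-\langle P,M\rangle\ge-\|P\|\,\|M\|=-\|P\|\sqrt S.\qquad\square\tag{2.1}$$

**LEMMA 2.2.** *Let $a,b,c,x,y$ be real numbers with $a+b+c=x+y=2$. Put $A=a^2+b^2+c^2$ and $B=x^2+y^2$. Then*

$$a^3+b^3+c^3-x^3-y^3=3(A-B+abc).\tag{2.2}$$

*Proof.* Since $ab+bc+ca=2-A/2$, we have

$$a^3+b^3+c^3-3abc=(a+b+c)(A-ab-bc-ca)=3A-4.$$

The same formula for the triple $(x,y,0)$ gives $x^3+y^3=3B-4$. Subtract. $\square$

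Throughout, $\tau=\frac{\sqrt5-1}{2}$. Its powers are

$$\tau^2=1-\tau,\qquad\tau^3=2\tau-1,\qquad\tau^4=2-3\tau,\qquad\tau^5=5\tau-3.\tag{2.3}$$

In particular, $5\tau^2=2-\tau^5<2$.

## 3. The maximal angle between $\mathcal P_5$ and $\mathcal N_5$

The upper bound rests on an inequality for five real numbers.

**LEMMA 3.1.** *If $\lambda_1\ge\dots\ge\lambda_5$ satisfy $\sum\lambda_i=0$ and $\sum\lambda_i^3\ge0$, then $T\ge5\tau^2S$.*

*Proof.* The statement is unchanged by positive scaling. In the first two cases we obtain the stronger bound $T\ge2S$.

*Case 1: $\lambda_2\le0$.* Here $S\le(\lambda_2+\dots+\lambda_5)^2=\lambda_1^2$, so $T=\lambda_1^2+S\ge2S$.

*Case 2: $\lambda_2>0\ge\lambda_3$.* Scale the list so that it reads $(x,y,-a,-b,-c)$ with $x+y=a+b+c=2$. Since $abc\ge0$, identity (2.2) gives $A\le B$. Hence $T=A+B\ge2A=2S$.

*Case 3: $\lambda_3>0$.* Scale the list so that it reads $(a,b,c,-x,-y)$ with $a+b+c=x+y=2$. Then $0<c\le\frac23$ and $S\le B$. Also $B\ge\frac12(x+y)^2=2$, so (2.2) gives

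$$2\le B\le A+abc.\tag{3.1}$$

Substituting $a^2+b^2=(2-c)^2-2ab$, we find

$$A+abc=2+2(1-c)^2-(2-c)ab .$$

Thus (3.1) implies

$$(2-c)\,ab\le2(1-c)^2.\tag{3.2}$$

Next, we have the factorization

$$\tau^5(2-c)-c(1-c)^2=(2\tau-c)(c-\tau^2)^2.\tag{3.3}$$

Indeed, by (2.3), both sides expand to $-c^3+2c^2-(5\tau-2)c+2\tau^5$. The right side is nonnegative because $c\le\frac23<2\tau$. Therefore

$$abc\le\frac{2c(1-c)^2}{2-c}\le2\tau^5\le\tau^5B.\tag{3.4}$$

Using (3.1) once more, we conclude that

$$T=A+B\ge2B-abc\ge(2-\tau^5)B=5\tau^2B\ge5\tau^2S.\qquad\square$$

**EXAMPLE 3.2** (Goldberg and Shaked-Monderer [2]). The adjacency matrix $C$ of the 5-cycle is a circulant with eigenvalues $2\cos(2\pi k/5)$, $0\le k\le4$, that is,

$$2,\quad\tau,\quad\tau,\quad-1/\tau,\quad-1/\tau .$$

Let $E$ be the orthogonal projection onto the eigenspace of $-1/\tau$. Then $\langle E,C\rangle=-2/\tau$, $\|E\|=\sqrt2$ and $\|C\|=\sqrt{10}$. So the cosine of the angle between $E$ and $C$ is $-1/(\sqrt5\,\tau)$.

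**THEOREM 3.3** (Zhang [5]). $\displaystyle\gamma_5=\arccos\left(-\frac{1+1/\sqrt5}{2}\right)$.

*Proof.* For all $P\in\mathcal P_5$ and $N\in\mathcal N_5$, Proposition 2.1 and Lemma 3.1 give

$$\langle P,N\rangle\ge-\|P\|\sqrt S\ge-\frac{\|P\|\sqrt T}{\sqrt5\,\tau}\ge-\frac{\|P\|\,\|N\|}{\sqrt5\,\tau}.$$

Example 3.2 attains this bound, and $\frac1{\sqrt5\,\tau}=\frac{1+1/\sqrt5}{2}$. $\square$

(In our copy of [5], the constant is displayed as $\frac{1+\sqrt5}{2}$, which exceeds 1. The extremal eigenvalues found there give the value above, in agreement with [2].)

The next two remarks are not needed for the theorem.

**REMARK 3.4.** Up to positive scalings and a simultaneous permutation of rows and columns, $(E,C)$ is the only pair attaining $\gamma_5$.

To see this, let $(P,N)$ attain it. Then $T=\|N\|^2$, so $N=N_0$. By (2.1), $P$ is a positive multiple of $M$. Equality holds in Lemma 3.1, so we are in Case 3, with equality throughout (3.1) and (3.4). This forces $x=y=1$, $c=\tau^2$, $ab=2\tau^3$ and $a+b=2\tau+\tau^2$. Hence $a=2\tau$ and $b=\tau^2$. After rescaling, $N$ has the spectrum of $C$, which is the extremal spectrum found in [5].

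Now consider the graph of the nonzero entries of $N$. It has no triangle, since $\operatorname{Tr}N^3=0$. It is not bipartite, since the spectrum is not symmetric about zero. It is therefore a chordless 5-cycle, with positive weights $w_1,\dots,w_5$. We have $2\sum w_i^2=\|N\|^2=10$ and $2\prod w_i=\det N=2$. The equality case of the arithmetic–geometric mean inequality gives $w_i=1$ for all $i$. So $N=C$ after a permutation, and $P$ is then a positive multiple of $E$.

**REMARK 3.5.** The bound $\gamma_n\le\frac{3\pi}{4}$ for $n\le4$, proved in [2] and again in [5], also follows. Append zeros to the spectrum of $N_0$ to obtain five numbers. In Case 3 we would have $\lambda_4=0$ and $\lambda_5=-(\lambda_1+\lambda_2+\lambda_3)$, making the sum of cubes negative. So Case 1 or Case 2 applies, and $T\ge2S$.

## 4. Concluding remarks

The value of $\gamma_5$ is determined by the two conditions $\operatorname{Tr}N_0=0$ and $\operatorname{Tr}N_0^3\ge0$ alone. It is not necessary to know which lists are spectra of nonnegative matrices.

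Lemma 3.1 does not extend to six numbers with the same constant. The list $(5,1,1,1,-4,-4)$ has zero sum and zero sum of cubes, but $T/S=\frac{15}{8}<5\tau^2$. These two conditions therefore cannot show that $\gamma_6=\gamma_5$, and we make no claim about the value of $\gamma_6$.
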